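# Exact Counterfactual Resimulation of Rule-Based Models Without Replaying the Trace

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual resimulation samples what a trace of a rule-based model would have been under an intervention. The existing algorithm replays the whole trace for each sample, even if few events change. We show that this replay can be avoided with no loss of exactness. For a fixed rule set, we index the trace once in near-linear time and then sample only the changed events. This works for a class of interventions that extends the regular interventions of earlier work. For traces drawn from a closed mass-action system of $N$ agents over a fixed horizon, blocking one event takes expected time $O(\log N)$ per sample instead of $O(N\log N)$, provided the event is chosen without looking ahead in the trace. In the same setting, and for *any* intervention chosen without looking ahead, a second algorithm samples the counterfactual history of a random agent in expected time $O(\log N)$. With a larger index, we also obtain sublinear time for arbitrary rates and traces, when the intervention names few agents and changes few events.

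## 1 Introduction

Rule-based languages such as Kappa describe molecular systems through stochastic graph rewriting. A simulation produces a long trace of events, and one would like to know which of them mattered for an outcome. Laurent, Yang and Fontana [2018] gave this question a counterfactual semantics. Their Theorem 1 shows that a resimulation algorithm samples the counterfactual trace $\tau'$ exactly, given a factual trace $\tau$ and an intervention. For a fixed rule set and $N$ agents, their Proposition 2 bounds the cost of a sample by $O((|\tau|+|\tau'|)\log N)$, provided the intervention has a form they call *regular*.

This result has two limitations. First, each sample costs as much as a simulation, so trying every event as a possible cause takes quadratic time. Second, the bound excludes some simple interventions, such as forbidding two given agents to bind.

Counterfactual sampling has since been developed for other point processes [Noorbakhsh and Gomez-Rodriguez, 2022; Leclère *et al.*, 2026], with samplers that also go through the observed events. Recomputing only the affected part of a stored run is a known idea in discrete-event simulation [Ferenci *et al.*, 2002; Hanai *et al.*, 2015]. The closest guarantee we know of is due to Feng *et al.* [2021], who update the log of a Gibbs sampler at a cost that grows with the maximum degree of the interaction graph. In a well-mixed system that graph is complete, and the rate at which a single perturbed agent reacts can change at almost every event of the trace.

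We make the following contributions. All samplers are exact, and the rule set is fixed throughout.

1. We sample the difference between $\tau$ and $\tau'$ while visiting only the events that change or occur near a perturbed agent (Theorem 1). The sampler covers a larger class than the regular interventions and never exceeds the earlier bound.

2. For closed mass-action systems over a fixed horizon, and interventions of that class that single out boundedly many agents without looking ahead, its expected cost is optimal up to a factor $\log N$. Blocking each event of the trace in turn costs $O(N\log N)$ in total (Theorem 2).

3. For arbitrary rates and traces, a larger index makes the cost sublinear in the trace and polynomial in the number of changed events, for interventions that name boundedly many agents (Theorem 3).

4. For closed systems, we sample the histories of individual agents under an arbitrary intervention. With mass-action rates, a fixed horizon and no looking ahead, a random agent costs $O(\log N)$ in expectation, however much of the trace changes (Theorem 4).

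## 2 Motivating Example

We fix our conventions and then use the model of [Laurent *et al.*, 2018] to show where replay spends its time.

### 2.1 Background on Kappa and Counterfactual Traces

A *mixture* is a finite set of agents with unique identifiers. Each agent has a type and boundedly many sites. The value of a site is a tag, FREE, or the site to which it is bound. Bonds are symmetric and *distance* is measured along bonds, so a ball of bounded radius contains $O(1)$ agents. We give each agent an extra *presence* site that holds its type. All sites of an absent agent have value $\bot$. The *state* of an agent consists of the values of its sites.

A rule $r$ has a rate $\lambda_r$ and a left-hand side $L_r$, which is a *pattern*: a set of nodes subject to tests. A test either applies one of finitely many predicates to a site, or requires a bond between two sites of the pattern. The presence of every node is tested, and $\bot$ fails all tests. Bond tests divide a pattern into connected *components*, and we fix a *root* node in each connected pattern. A map from nodes to agents that passes the tests of a connected pattern is determined by the image of any one node. This property is known as *rigidity* [Danos *et al.*, 2007].

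A *template* $(r,\xi)$ is *realizable* in a mixture if $\xi$ is an injective map from the nodes of $L_r$ to agents that passes all tests. An *event* realizes a template at some time. It *writes* values, which depend only on the event, to sites of the agents in the image of $\xi$ and of the agents it creates. Any other site that was bound to a written site becomes free. Deletion writes $\bot$, and created agents are named after the event that creates them. The *footprint* of a template or event in a mixture consists of its image, the agents bound to its image, and the agents it creates. It has size $O(1)$ and contains every agent that the event modifies.

In a simulation, each realizable template of $r$ fires at rate $\lambda_r$. A *trace* $\tau$ is a finite sequence of events at distinct times in $(0,t_{\rm end})$. We write $\tau[t]$ for its mixture at time $t$. An *intervention* $\iota$ is a measurable predicate that declares some events *blocked*. Laurent *et al.* define a factual trace $T$ and an altered trace $T_\iota$ from shared Poisson clocks, one per template. We use their sampling theorem in the following form.

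**Fact 1** ([Laurent *et al.*, 2018], Theorem 1)**.** *The law of $T_\iota\mid\{T=\tau\}$ is that of the trace $\tau'$ generated as follows. Start with $m=\tau[0]$. At the time of each event of $\tau$, realize this event in $m$ if it is realizable and not blocked. At other times $t$, call a template* active *if it is realizable in $m$, not realizable in $\tau[t]$, and not blocked. Each active template of rule $r$ fires in $m$ at rate $\lambda_r$.*

We assume that $\tau'$ is almost surely finite, which is automatic if no rule creates agents. An event is *common* if it belongs to both traces and *changed* if it belongs to exactly one. A site or agent is *divergent* at time $t$ if it differs between $m$ and $\tau[t]$. We write

- $k=|\tau\triangle\tau'|$ for the number of changed events,
- $n\ge2$ for the size of $\tau$, counting its events and its initial agents,
- $N\ge2$ for the number of agents that occur in either trace,
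- $w\ge1$ for the largest number of nodes in a left-hand side.

Constants, including those denoted $C$, may depend on the rules but not on the rates, the mixture or the trace. Real arithmetic, uniform and exponential draws, and evaluations of the predicates defining $\iota$ have unit cost.

### 2.2 Where Replay Spends Its Time

In the running example of [Laurent *et al.*, 2018], kinases bind substrates, phosphorylate them and release them. The benchmark traces have about $1.6\times10^5$ events. Fifteen of the twenty interventions tested change fewer than 40 events on average, yet each takes longer to resimulate than $\tau$ took to simulate.

The other events cannot simply be ignored. Suppose we block one binding event, so that one kinase and one substrate are free in $m$ but bound in $\tau[t]$. Let $F_K(t)$ and $F_S(t)$ count the free kinases and substrates in $\tau[t]$. The number of active binding templates is

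$$(F_K(t)+1)(F_S(t)+1)-F_K(t)F_S(t)=F_K(t)+F_S(t)+1,$$

which changes whenever any bond forms or breaks.

However, the integrals of $F_K$ and $F_S$ do not depend on the intervention. If we tabulate them once, we can find the next counterfactual binding by binary search. In section 3, we extend this observation to all rules.

## 3 Sampling the Difference Between Two Traces

### 3.1 Separable Interventions

**Definition 1** (Separable intervention)**.** *An intervention is* separable *if it is given by:*

- *a sorted list of events of $\tau$ to block;*
- *a partition of time into $O(1)$ intervals, called* periods;
- *for each component of each left-hand side, a function that assigns one of $O(1)$* labels *to every map from this component to agents;*
- *a table that says, from the rule, the period and the labels of the components, whether an unlisted event is blocked.*

*It comes with a* start $t_0$*, before which nothing is blocked, and a* support $Z$*. This is a set of agents of $\tau$ such that every map into the remaining agents of $\tau$ has label $0$.*

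We regard the numbers of periods and labels as fixed, like the rules. The set of all agents of $\tau$ is always a support.

A regular intervention is a finite disjunction of clauses of two kinds. A clause of the first kind applies a predicate to one component of one rule during an interval, and contributes one bit to a label. A clause of the second kind concerns a single instant, and almost surely affects at most the factual event at that instant. Regular interventions are therefore separable. Separable interventions also allow any Boolean combination of conditions on different components.

An intervention is *pinned* if it consists of a list of events and $O(1)$ clauses $(r,\pi,I)$, where $\pi$ is a partial map from the nodes of $L_r$ to agents. Such a clause blocks, during the interval $I$, the templates $(r,\xi)$ in which $\xi$ extends $\pi$. A pinned intervention is separable with a support of size $O(1)$: a label records agreement with each clause that pins a node of the component. All four kinds of intervention in the benchmark of [Laurent *et al.*, 2018] are pinned, including the instance that is not regular.

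### 3.2 The Sparse Resimulation Algorithm

From time $t_0$ on, an agent is *watched* if it is divergent or belongs to $Z$. Let $W$ be the set of watched agents. The *zone* is the set of agents within distance $w$ of $W$.

The next *stop* after time $t$ is the first later time at which a period ends or a factual event occurs that

1. has a footprint in $\tau$ that meets the current zone, or
2. is listed, or
3. applies a rule that the table blocks in the current period when all labels are $0$.

Let $s$ be this stop. For $t<u<s$, let $\alpha(u)$ be the total rate of the templates that are active at time $u$, assuming that none has fired since $t$.

**Proposition 1** (Activity between stops)**.** *There are $O(1)$ pattern counts $\nu_c(u)$, depending only on the rules and on $\tau[u]$, with the following property. Until the next stop or the next firing of an active template, all factual events are common and leave the zone and the states of its agents unchanged. Moreover, $\alpha(u)=p((\nu_c(u))_c)$ on $(t,s)$ for a single polynomial $p$ of degree at most $w$.*

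The proof, in Appendix A, gives $p$ explicitly. It accounts exactly for overlaps between components, so the algorithm never advances time for a rejected event.

Algorithm 1 stores $m$ as a set of exceptions to $\tau[t]$. Advancing $t$ therefore applies the skipped events at no cost. The instruction REPLAY$(t)$ does nothing unless $\tau$ has an event at time $t$. It realizes that event in $m$ if it is realizable and not blocked, and reports it otherwise.

**Algorithm 1** Sparse resimulation

Input: an index of $\tau$ and a separable intervention $\iota$
Output: the changed events $\tau\triangle\tau'$

1. $t\leftarrow t_0$; $\ m\leftarrow\tau[t_0^-]$; REPLAY$(t)$
2. **while** $t<t_{\rm end}$ **do**
3. $\quad s\leftarrow$ next stop after $t$
4. $\quad$ draw $E\sim\mathrm{Exp}(1)$
5. $\quad$ **if** $\int_t^s\alpha>E$ **then**
6. $\quad\quad t\leftarrow$ the first $u$ such that $\int_t^u\alpha=E$
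7. $\quad\quad$ draw an active template with probability proportional to its rate
8. $\quad\quad$ realize it in $m$ and report the event
9. $\quad$ **else** $t\leftarrow s$; REPLAY$(t)$

Let $h$ count the common events, from $t_0$ on, whose footprint in $\tau$ meets the zone when they occur.

**Theorem 1.** *Any trace $\tau$ can be indexed in time and space $O(n\log N)$ so that, for every separable intervention, Algorithm 1 returns $\tau\triangle\tau'$ with $\tau'$ distributed exactly as $T_\iota\mid\{T=\tau\}$. Given its output, its expected running time is*

$$O\big(K\log N+K\log(2+n/K)\big),\qquad K=1+|Z|+k+h.$$

The proof is in Appendix B. Since $K=O(n+|\tau'|)$ and $K\log(2+n/K)=O(K+n)$, the time is always $O((n+|\tau'|)\log N)$. This is the bound of Laurent *et al.*, with the reading of the initial mixture included, for a larger class of interventions. It is much smaller when $K$ is small.

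### 3.3 Cost Under Mass-Action Scaling

A model is *closed* if no rule creates agents. Let $q_r\ge1$ be the number of components of $L_r$, and choose $\kappa$ such that

$$\lambda_r\le\kappa N^{1-q_r}\quad\text{for every rule } r. \tag{1}$$

Under mass-action scaling, where the volume grows in proportion to $N$, the constant $\kappa$ does not depend on $N$. We set $\gamma=\kappa\,t_{\rm end}$.

An intervention that depends on $\tau$ is *non-anticipating* if it blocks nothing before a stopping time $t_0$ and its description is determined by $\tau$ up to that time. Fixed interventions qualify, as do those triggered by the first application of a rule. A separable intervention is *targeted* if $|Z|=O(1)$ and its table blocks nothing when all labels are $0$.

**Theorem 2.** *Let $\tau$ be drawn from a closed model satisfying (1), and let $\iota$ be separable and non-anticipating. Take expectations over both traces.*

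*(a) Algorithm 1 runs in expected time $O\big((1+\gamma)(1+\mathbf E|Z|+\mathbf Ek)\log N\big)$.*

*(b) If $\iota$ is targeted, it runs in expected time $O(e^{C\gamma}\log N)$.*

*(c) Indexing $\tau$ and drawing one sample for each of the $|\tau|$ interventions that block a single event takes expected time $O(e^{C\gamma}N\log N)$ in total.*

The proof is in Appendix C. Listing the changed events takes time $\Omega(1+k)$, so (a) is optimal up to a factor $\log N$ when $\gamma$ and $|Z|$ are bounded. Part (b) covers the fifteen interventions mentioned in section 2.2. For the task in (c), replay takes $\Omega(|\tau|^2)$ steps.

### 3.4 Cost for Arbitrary Rates

With fast rules or a long horizon, $h$ can be large although $k$ is small. For example, a divergent agent may carry a second site that keeps switching identically in both traces. A larger index removes the dependence on $h$.

**Theorem 3.** *For any trace $\tau$, any rates and any $1\le B\le n$, an index with the following property can be built in time $O(n(n/B)^{w-1}\log n)$. For every pinned intervention, $\tau\triangle\tau'$ can be sampled exactly, and the expected time given the output is*

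$$O\big((1+k)^{w+1}\,B\,\log^2(n+k)\big).$$

The proof is in Appendix D. Taking $B=n^{1-\delta}$ for small $\delta>0$, a slightly superlinear index gives sublinear sampling time for bounded $k$. Taking $B=1$, a polynomial index gives time polynomial in $k$ and $\log n$.

## 4 Arbitrary Interventions and Single Agents

Disabling a rule can change most of a trace, and then even listing the difference is expensive. Many counterfactual statements, however, concern a single agent. The *history* of an agent is the list of events of $\tau'$ whose footprint contains it, together with its successive states. We now sample histories directly, in closed models, with no restriction on the form of $\iota$.

Generating only the queried part of a random object is the subject of local sampling [Biswas *et al.*, 2020; Anand and Jerrum, 2022; Liu *et al.*, 2025]. Tracing the past interactions of a particle is also standard in mean-field theory [Graham and Méléard, 1997]. We borrow both ideas. The difficulty here is that the templates that can affect an agent depend on counterfactual bonds that have not been sampled yet.

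### 4.1 Proposals

We let every agent propose the events that would involve it. A *slot* of agent $a$ consists of a rule $r$, a component $c$ of $L_r$, a word of at most $w$ site names, and one agent for each other component. These agents and $a$ are its *anchors*.

To interpret a slot in a mixture, follow from $a$ the bonds named by the word. Send the root of $c$ to the agent reached, and the other roots to the listed agents. By rigidity, this yields at most one realizable template. The slot *designates* that template if $a$ is in its footprint and no slot of $a$ with an earlier pair (component, word), in a fixed order, yields it too. Thus **each realizable template is designated by exactly one slot of each agent in its footprint**.

Each slot of rule $r$ issues *proposals* at the times of an independent Poisson process of rate $\lambda_r$. The slots of an agent have a total rate $\Lambda$ that does not depend on the mixture, and $\Lambda=O(\kappa)$ by (1). To give each template its correct rate, we accept it from only one agent of its footprint: the first whose proposals were revealed at the time in question.

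### 4.2 The Local Resimulation Algorithm

Each agent $a$ has a *frontier* $f_a$, initially $0$, up to which its history is recorded. Records are allocated on first use. A *candidate* is a proposal or a factual event, and the anchors of a factual event are the agents of its image. A query for $a$ is answered by RESOLVE$(a,t_{\rm end})$.

**Algorithm 2** Local resimulation

RESOLVE$(a,t)$:

1. **while** $f_a<t$ **do**
2. $\quad s_1\leftarrow$ time of the first factual event after $f_a$ whose image contains $a$ or an agent now bound to $a$ ($\infty$ if there is none)
3. $\quad s_2\leftarrow f_a+\mathrm{Exp}(\Lambda)$, freshly drawn
4. $\quad s\leftarrow\min(t,s_1,s_2)$; $\ f_a\leftarrow s$
5. $\quad$ **if** $s=s_1<t$ **then** DECIDE that factual event
6. $\quad$ **if** $s=s_2<t$ **then** draw a slot of $a$ in proportion to its rate and DECIDE this proposal

DECIDE a candidate at time $s$:

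7. explore, breadth first, the agents within distance $2w$ of its anchors just before $s$, calling RESOLVE$(b,s)$ once on each agent $b$ before reading its state
8. accept a factual event if it is realizable and not blocked
9. accept a proposal if it designates an active template and no agent $b$ of the footprint has $f_b>s$
10. if accepted, append the event to the histories of the agents in its footprint

**Theorem 4.** *Consider a closed model. After indexing $\tau$ in time $O(n\log N)$, the following hold.*

*(a) For every trace, every intervention and every adaptive sequence of queries, the answers of Algorithm 2 have the same joint law as the queried histories in a single sample of $T_\iota\mid\{T=\tau\}$.*

*(b) If the model satisfies (1), $\tau$ is drawn from it and $\iota$ is non-anticipating, then a query for a uniformly random agent takes expected time $O(e^{C\gamma}\log N)$.*

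The proof is in Appendix E. As an application, consider the expected fraction of agents whose final state would have differed had some rule been disabled. Under the assumptions of (b), independent runs on random agents estimate it with standard error $\varepsilon$ in expected time $O(\varepsilon^{-2}e^{C\gamma}\log N)$.

## Conclusions and Future Work

Once a trace has been indexed, exact counterfactual sampling does not require replaying it. In closed mass-action systems over a fixed horizon, a targeted non-anticipating experiment takes logarithmic expected time. Every event can then be tried once as a cause within the time bound of one simulation.

Our results are theoretical, and we have not implemented the algorithms. The constants grow quickly with $w$, and the signed sums that give $\alpha$ would need care in floating-point arithmetic. The bounds in Theorems 2(b), 2(c) and 4(b) are exponential in $\gamma$. We do not know whether Theorem 4(b) holds for every fixed agent, or what the best trade-off in Theorem 3 is.

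## A Proof of Proposition 1

**Skipped events.** A bond present in only one of the two mixtures joins two divergent agents, so no shortest path to $W$ uses it. The zone is therefore the same in both mixtures.

Consider the first factual event in $(t,s)$. Its footprint misses the zone, so its labels are $0$. Since it is not a stop, it is not blocked. No agent of its footprint is divergent, so it is realizable in $m$, with the same footprint and effect. It is thus common, and it changes neither $W$, nor the state of an agent in the zone, nor the zone. The first claim follows by induction.

**Patterns.** For a partition $P$ of the nodes of $L_r$, let $\mu(P)=\prod_{b\in P}(-1)^{|b|-1}(|b|-1)!$. Möbius inversion on partitions (see [Lovász, 2012], Chapter 5) gives, for every map $\xi$,

$$\mathbf 1\{\xi\text{ is injective}\}=\sum_P\mu(P)\,\mathbf 1\{\xi\text{ is constant on each block of }P\}.\tag{2}$$

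Let $L_r/P$ be the pattern obtained by merging the nodes of each block and keeping all tests. Let $\mathcal C$ consist of the components of all these quotients, kept distinct for distinct pairs $(r,P)$. Each component of $L_r$ lies within one component of $L_r/P$.

A *match* of $c\in\mathcal C$ in a mixture is a map that passes the tests of $c$ and induces an injective map on each component of $L_r$ lying within $c$. Let $\nu_c(u)$ count the matches of $c$ in $\tau[u]$.

**Classes.** Consider a map that matches $c$ in at least one of $m$ and $\tau[u]$. Its *class* records in which of the two it matches, and the labels of the maps it induces on the components of $L_r$. Let $X_{c,\chi}(u)$ be the set of matches of class $\chi$.

A tuple of classes for the components $c_1,c_2,\dots$ of $L_r/P$ is *active* if all of them match in $m$, at least one does not match in $\tau[u]$, and the table does not block their labels. Sum (2) over the maps $\xi$ that are injective on each component, pass all tests in $m$, fail some test in $\tau[u]$, and have unblocked labels. This gives

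$$\alpha(u)=\sum_r\lambda_r\sum_P\mu(P)\sum_{(\chi_j)\ \rm active}\ \prod_j|X_{c_j,\chi_j}(u)|.\tag{3}$$

Call a match *near* if its image meets $W$, and *remote* otherwise. Near matches lie in the zone, so they and their classes stay fixed on $(t,s)$. A remote match matches in both mixtures and has labels $0$, so all remote matches of $c$ have the same class. There are $\nu_c(u)-\ell_c$ of them, where the constant $\ell_c$ counts the near matches in $\tau[u]$.

Each factor in (3) is therefore a constant, or $\nu_c(u)$ plus a constant. Each product has at most $w$ factors, which proves the second claim. The coefficients of $p$ are computed in time $O(1)$ from the numbers of near matches in each class. □

## B Proof of Theorem 1

**Correctness.** By Fact 1 and Proposition 1, the probability that no active template fires in $(t,u)$ is $\exp(-\int_t^u\alpha)$ for $u\le s$. Lines 4–7 thus sample the first firing and its template with the right law. Skipped events are common, and events at stops are treated as in Fact 1. We conclude by the Markov property.

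**Number of iterations.** An iteration ends at the end of a period, at a changed event, or at an event whose footprint meets the zone. Indeed, a stop of the third kind whose footprint misses the zone has labels $0$ and is blocked. There are thus $O(K)$ iterations.

**The index.** For each position in $\tau$, we store three things.

- A version of a fixed balanced binary tree whose leaves are the agents of $\tau$. A leaf holds the state of its agent and the position of the next event whose footprint contains it. For each $c\in\mathcal C$, it also holds a bit that says whether a match of $c$ is rooted there. Internal nodes hold the sums of these bits.
- The integral up to this position of each monomial of degree at most $w$ in the $\nu_c$.
- The position of the next event of each rule.

By rigidity and bounded degree, consecutive versions differ in $O(1)$ leaves. Path copying [Driscoll *et al.*, 1989] stores them all in time and space $O(n\log N)$.

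**Working storage.** We keep the counterfactual states of divergent agents in a search tree. We keep the zone in a priority queue, ordered by next factual event. We keep the near matches of each class in a search tree with subtree sizes. Finally, we count the roots of near factual matches in a tree shaped like the index tree, allocating only its nonzero nodes.

Initialization takes time $O((1+|Z|)\log N+\log n)$, including the searches for $t_0$ and the ends of periods. The term $\log n$ is at most $K\log(2+n/K)$. Skipped events leave these structures valid, by Proposition 1.

A processed event involves $O(1)$ agents. Zone membership and near matches can change only within distance $w$ of them, before or after the event. We recompute these, and the relevant queue keys, in time $O(\log N)$. The next stop and the polynomial $p$ are then available in time $O(1)$.

We can also select the $i$-th element of any $X_{c,\chi}$ in time $O(\log N)$. For near matches, we use their search tree. For remote matches, we descend the current index tree, subtracting the counts of near factual matches at each node, and rebuild the match from its root.

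**Drawing the time.** Given $p$, the integral of $\alpha$ up to a known position takes time $O(1)$. Line 6 uses a doubling search over positions. It then solves a linear equation, since $\alpha$ is constant between factual events. Advancing by $g$ positions costs $O(\log(2+g))$. The advances sum to at most $n$, so by concavity the total is $O(K\log(2+n/K))$.

**Drawing the template.** Fix a rule and an active tuple of classes for the components of $L_r$, with sets of matches $X_1,\dots,X_q$. The corresponding active templates are the tuples in $\prod_jX_j$ with pairwise disjoint images.

Call $X_j$ *small* if $|X_j|<2w^3$. Let $Y$ be the set of tuples whose small coordinates are pairwise disjoint. By enumerating the small coordinates, we compute $|Y|$ and sample uniformly from $Y$ in time $O(\log N)$.

Expose the other coordinates of this sample one at a time. The earlier coordinates cover at most $w$ agents, and by rigidity each agent lies in at most $w$ members of $X_j$. Coordinate $j$ thus creates an overlap with probability at most $w^2/(2w^3)$. There are at most $w$ coordinates, so at least half of $Y$ consists of active templates.

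We now choose a rule and an active tuple of classes with probability proportional to $\lambda_r|Y|$, sample from $Y$, and repeat the whole choice if there is an overlap. Each active template is returned with probability proportional to its rate. The number of rounds has mean at most $2$ and is independent of the result. Summing the costs over all iterations proves the theorem. □

## C Proof of Theorem 2

**Lemma 1.** *A common event makes no site divergent, and no site that it writes is divergent afterwards. If it writes no divergent site, it modifies no divergent site. Hence, in any initial part of the experiment, the number of times a site becomes divergent is at most a constant times the number of changed events.*

*Proof.* Written sites receive the same value in both mixtures. An unwritten site is modified in a mixture exactly when it is bound there to a written site, and it then becomes free. If it is not divergent, this happens in both mixtures or in neither. If no written site is divergent, a site bound to one of them in either mixture is so bound in both, and is not divergent. Finally, a changed event modifies $O(1)$ sites. □

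**Lemma 2.** *In a closed model satisfying (1), the realizable templates whose footprint contains a given agent have total rate $O(\kappa)$, in any mixture.*

*Proof.* Some component has its root within distance $w$ of the agent, which leaves $O(1)$ choices. There are at most $N^{q_r-1}$ choices for the other roots. The roots determine the template, and (1) concludes. □

In particular, $|\tau|$ is stochastically dominated by a Poisson variable of mean $O(\gamma N)$. Hence $\mathbf E n^2=O((1+\gamma)^2N^2)$. Moreover,

$$K\ln(2+n/K)\le K\ln N+K\ln\big(2+n/(KN)\big)\le K\ln N+K+n/N,$$

so the bound of Theorem 1 is $O(K\log N+n/N)$.

Since $\iota$ is non-anticipating, Fact 1 generates $\tau'$ up to time $t$ from $\tau$ up to time $t$ and independent randomness. Given the joint past, each template realizable in $\tau[t]$ therefore fires in $\tau$ at its own rate. Each active template fires in $\tau'$ at its own rate.

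**(a)** The zone has $O(|W|)$ agents. By Lemma 2, factual events whose footprint meets it occur after $t_0$ with intensity $O(\kappa|W|)$. By Lemma 1, $|W|=O(|Z|+k)$ at all times. Thus $\mathbf Eh=O(1+\gamma\,\mathbf E(|Z|+k))$, which proves (a).

**(b)** Let $k_t$ count the changed events up to time $t$. After $t_0$, a template whose image avoids $W$ is unblocked, and is realizable in both mixtures or in neither. Every later changed event therefore has an image that meets $W$. By Lemmas 1 and 2, such events occur with intensity at most $C\kappa(1+k_t)$. Hence

$$\mathbf E(1+k_t)\le2+C\kappa\int_0^t\mathbf E(1+k_u)\,du.$$

These expectations are finite because the total rate is bounded. Grönwall's inequality gives $\mathbf E(1+k)\le2e^{C\gamma}$, and (b) follows from (a).

**(c)** Condition on $\tau$ up to its $i$-th event, when that event exists. Blocking it is a targeted intervention, and the arguments above bound the conditional expectation of $K$ by $O(e^{C\gamma})$. Summing over $i$, the expected total time is

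$$O\big(\mathbf En\,\log N+e^{C\gamma}\,\mathbf E|\tau|\log N+\mathbf En^2/N\big).$$

This gives (c) after increasing $C$. □

## D Proof of Theorem 3

We keep the index of Appendix B and run Algorithm 1 with fewer stops and another way of integrating $\alpha$.

**Stops.** The next stop is now the first end of a period, or the first factual event that

1. is blocked, or
2. writes a currently divergent site, or
3. applies to such a site a test that its current factual value passes and its current counterfactual value fails.

By Lemma 1 and induction, the factual events before this stop are common and leave the divergent sites and both of their values unchanged, as long as no active template fires. The algorithm therefore remains correct.

An event of the first or third kind at a stop is changed. An event of the second kind is either changed or removes a divergent site. By Lemma 1, there are $O(1+k)$ iterations and $|W|=O(1+k)$.

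To find stops, we store sorted lists of factual events for each pair $(r,\pi)$ that they extend, each site that they write, and each pair of a site and a test that they apply. Each event is in $O(1)$ lists, and a given value passes $O(1)$ tests. Finding a stop thus takes $O(1+k)$ binary searches.

**Signals.** Consider the connected patterns $c$, with at least one test, that arise as components of a left-hand side after deleting tests and merging nodes. For a partial map $\pi$, the *signal* $f_{c,\pi}(u)$ counts the maps, injective or not, that extend $\pi$ and pass the tests of $c$ in $\tau[u]$.

There are $O(n)$ passing maps initially. Each event creates or destroys $O(1)$ of them, and each is counted by at most $2^w$ signals. The nonzero signals are therefore step functions with $O(n)$ pieces in total, and we compute them in time $O(n\log n)$.

**Expansion of the activity.** For a test $\theta$ of $L_r$ and a map $\xi$, define three indicators: $x_\theta$ says that $\theta$ holds in $\tau[u]$, $g_\theta$ that it holds only in $m$, and $l_\theta$ that it holds only in $\tau[u]$. Until the next stop, $g_\theta$ and $l_\theta$ do not depend on $u$. They vanish unless $\xi$ sends the nodes of $\theta$ into $W$. For injective $\xi$, the indicator that $(r,\xi)$ is active equals

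$$\prod_{\pi}\big(1-\mathbf 1\{\xi\text{ extends }\pi\}\big)\cdot\Big(\prod_\theta(x_\theta+g_\theta-l_\theta)-\prod_\theta(x_\theta-l_\theta)\Big),$$

where $\pi$ ranges over the clauses for $r$ in force.

Multiply this by (2) and expand. Each of the $O(1)$ terms is a product of three factors:

- the indicator that $\xi$ is constant on the blocks of a partition $P$;
- a product $\prod_{\theta\in\Theta}x_\theta$ over a set $\Theta$ of tests;
- a time-independent function of $\xi|_V$, for a set $V$ of nodes, that vanishes unless $\xi(V)\subseteq W$.

Here $V$ contains the nodes of every test outside $\Theta$.

Fix $\xi|_V$, in one of $O((1+k)^w)$ ways, and sum over the other nodes. The sum is zero if $\xi|_V$ conflicts with $P$. Otherwise it factors over the components of the pattern with tests $\Theta$ and nodes merged by $P$. A component with a test contributes a signal. A component with no test is a single node whose image is already fixed, since nodes outside $V$ keep their presence test, and it contributes $1$.

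Thus $\alpha$ is an explicit linear combination of $O((1+k)^w)$ products of at most $w$ signals.

**Integration.** We use the heavy/light method from set intersection [Cohen and Porat, 2010; Goldstein *et al.*, 2017]. A signal is *heavy* if it has more than $B$ pieces, so there are $O(n/B)$ heavy signals. For each tuple of at most $w$ heavy signals, we store their product and its integral up to each breakpoint. The breakpoints of a product are among those of its factors, so the total size is $O(n(n/B)^{w-1})$. Merging the lists of breakpoints builds these tables within the stated time.

In any product of at most $w$ signals, the factors that are not heavy have $O(B)$ pieces together. On each piece, we integrate the heavy factors with two binary searches. One integral of $\alpha$ thus costs $O((1+k)^wB\log(n+k))$, and line 6 needs $O(\log n)$ such integrals.

For line 7, we rebuild the working storage of Appendix B in time $O((1+k)\log(n+k))$ and draw the template as before. Multiplying by the number of iterations gives the bound. □

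## E Proof of Theorem 4

We use the index of Appendix B to read factual states. We also store, for each agent, the sorted list of factual events whose image contains it.

Agent $a$ is *revealed* at time $u$ if $u\le f_a$. Each execution of line 4 reveals the proposals of one agent on one interval. The *record* $R$ lists these intervals in order, with the proposals found in them.

A *completion* of $R$ specifies the remaining proposals, at times distinct from each other, from all other candidate times and from $t_{\rm end}$. It also ranks the agents at each time, with the revealed agents first, in the order in which they were revealed at that time. A completion induces a trace. A factual event occurs in it if it is realizable and not blocked. A proposal fires if it designates an active template and the proposing agent ranks first in the footprint.

**Step 1: recorded histories agree with every completion.** Call a candidate, and its time, *pending* while it is being decided. Pending times decrease along the call stack, so the argument $t$ of the current call to RESOLVE is at most every pending time.

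We prove by induction on the execution that, in every completion, all finished decisions are correct and each recorded history is correct on $[0,f_b]$, except possibly at $f_b$ if that time is pending. Extending the record only restricts the set of completions.

Suppose line 4 moves $f_a$ from $u$ to $s$. Since $u<t$, the history of $a$ is correct on $[0,u]$. Suppose that the next event with $a$ in its footprint occurred at a time $u'\in(u,s)$.

- If it is factual, its image contains $a$ or an agent bound to $a$ at time $u$. This contradicts $s\le s_1$.
- Otherwise, it is proposed by an agent other than $a$, because $a$ has no proposal in $(u,s)$. That agent ranks before $a$ at $u'$, so its proposal was revealed earlier. Since $u'<t$, the proposal is not pending and has been decided. Line 7 then advanced $f_a$ to at least $u'$, a contradiction.

The time $s$ itself is pending, becomes pending, or equals $t_{\rm end}$. So the invariant is preserved.

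In DECIDE, line 7 reads correct states and covers the footprint. For a proposal, the agents ranked before the proposer at time $s$ are almost surely exactly those with $f_b>s$. The decision is therefore correct, and line 10 restores the invariant at time $s$.

Once a factual event is decided, all agents of its counterfactual footprint have frontiers at or past its time. No candidate is therefore decided twice, and the algorithm terminates almost surely.

**Step 2: the ranking does not affect the law.** For the cost analysis, we let each candidate in a completion leave a *mark*. This consists of its time and the set $A$ of agents then within distance $3w$ of its *center*. The center is the image of the template if the candidate is factual or designates a template, and is the set of anchors otherwise. The set $A$ has size $O(1)$. It contains every agent that line 7 would explore for this candidate, including the agent from which DECIDE is called.

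Complete $R$ by drawing the remaining proposals from their Poisson processes and ranking unrevealed agents by a fixed permutation. Let $Q_R$ be the law of the induced trace together with its marks. This process has the following transitions.

- The effect of a factual event or revealed proposal is determined by $R$ and the current mixture.
- A realizable template of $r$ with $j$ unrevealed agents in its footprint receives new proposals at rate $j\lambda_r$, all with the same mark. If it is active and its whole footprint is unrevealed, those that fire have rate $\lambda_r$. Otherwise none fires.
- A slot of an unrevealed agent that designates nothing leaves marks at its own rate.

None of these depends on the permutation, so neither does $Q_R$. For the empty record, the trace has the law in Fact 1.

Suppose the next execution of line 4 concerns agent $a$ and turns $R$ into $R'$. Represent $Q_R$ using a permutation that puts $a$ first. On the newly revealed interval, $a$ passes from first among the unrevealed agents to last among the revealed ones, so the ranking is unchanged. The step only exposes the proposals of $a$ up to a stopping time. By the strong Markov property, $Q_R=\mathbf E[Q_{R'}\mid R]$.

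Iterating, and using termination and bounded convergence, we get $Q_\emptyset=\mathbf E\,Q_{R^*}$ for the final record $R^*$. A marked trace drawn from $Q_{R^*}$ thus has law $Q_\emptyset$, and by Step 1 it agrees with all answers. This proves (a).

**Step 3: cost.** On this marked trace, define $Y_a(0)=1$. At each mark with set $A$, increase every $Y_a$ with $a\in A$ by $\sum_{b\in A}Y_b$, using the values just before the mark.

A candidate decided by RESOLVE$(a,t)$ at time $s<t$ has a mark with $a\in A$, and makes at most one call RESOLVE$(b,s)$ for each $b\in A$. By induction, RESOLVE$(a,t)$ generates at most $Y_a(t^-)$ calls, including itself.

Let $S=\sum_aY_a$. Its law depends only on $Q_\emptyset$, so we may compute its mean with a fixed ranking. Draw $\tau$ from the model. As $\iota$ is non-anticipating, the marks up to time $t$ depend only on the factual events and proposals up to time $t$.

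Given that past, marks containing a given agent $b$ occur with intensity $O(\kappa)$. Indeed, such a candidate has an anchor among the $O(1)$ agents within distance $5w$ of $b$. Factual events with a given anchor have rate $O(\kappa)$ by Lemma 2, and proposals with a given anchor have rate $O(\kappa)$ by (1).

A mark increases $S$ by $|A|\sum_{b\in A}Y_b$. Therefore

$$\mathbf ES(t)\le N+C\kappa\int_0^t\mathbf ES(u)\,du.$$

These expectations are finite, because each mark multiplies $S$ by at most a constant and the number of marks is dominated by a Poisson variable. Grönwall's inequality gives $\mathbf ES(t_{\rm end})\le Ne^{C\gamma}$. A uniformly random agent $a$ thus has $\mathbf EY_a(t_{\rm end})\le e^{C\gamma}$.

Finally, let $M$ be $n$ plus the number of revealed proposals, so that $\mathbf EM^2=O((1+\gamma)^2N^2)$. A query performs $O(\min(Y_a(t_{\rm end}),M))$ searches and updates, each in time $O(\log M)$. Since $\ln M\le2\ln N+M/N^2$, its cost is $O(Y_a(t_{\rm end})\log N+M^2/N^2)$. Taking expectations proves (b). □

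## References

[Anand and Jerrum, 2022] Konrad Anand and Mark Jerrum. Perfect sampling in infinite spin systems via strong spatial mixing. *SIAM Journal on Computing*, 51(4), 2022.

[Biswas *et al.*, 2020] Amartya Shankha Biswas, Ronitt Rubinfeld, and Anak Yodpinyanee. Local access to huge random objects through partial sampling. In *ITCS*, 2020.

[Cohen and Porat, 2010] Hagai Cohen and Ely Porat. Fast set intersection and two-patterns matching. *Theoretical Computer Science*, 411, 2010.

[Danos *et al.*, 2007] Vincent Danos, Jérôme Feret, Walter Fontana, and Jean Krivine. Scalable simulation of cellular signaling networks. In *APLAS*, 2007.

[Driscoll *et al.*, 1989] James Driscoll, Neil Sarnak, Daniel Sleator, and Robert Tarjan. Making data structures persistent. *Journal of Computer and System Sciences*, 38(1), 1989.

[Feng *et al.*, 2021] Weiming Feng, Kun He, Xiaoming Sun, and Yitong Yin. Dynamic inference in probabilistic graphical models. In *ITCS*, 2021. arXiv:1904.11807.

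[Ferenci *et al.*, 2002] Steve Ferenci, Richard Fujimoto, Mostafa Ammar, Kalyan Perumalla, and George Riley. Updateable simulation of communication networks. In *PADS*, 2002.

[Goldstein *et al.*, 2017] Isaac Goldstein, Tsvi Kopelowitz, Moshe Lewenstein, and Ely Porat. Conditional lower bounds for space/time tradeoffs. In *WADS*, 2017. arXiv:1706.05847.

[Graham and Méléard, 1997] Carl Graham and Sylvie Méléard. Stochastic particle approximations for generalized Boltzmann models and convergence estimates. *The Annals of Probability*, 25(1), 1997.

[Hanai *et al.*, 2015] Masatoshi Hanai, Toyotaro Suzumura, Georgios Theodoropoulos, and Kalyan Perumalla. Exact-differential large-scale traffic simulation. In *SIGSIM-PADS*, 2015.

[Laurent *et al.*, 2018] Jonathan Laurent, Jean Yang, and Walter Fontana. Counterfactual resimulation for causal analysis of rule-based models. In *IJCAI*, pages 1882–1890, 2018.

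[Leclère *et al.*, 2026] Joseph Leclère, Youssef Ouazzani Chahdi, Mathieu Rosenbaum, and Grégoire Szymanski. Exact conditional simulation of point processes: Application to pathwise market impact estimation. arXiv:2607.03239, 2026.

[Liu *et al.*, 2025] Hongyang Liu, Chunyang Wang, and Yitong Yin. Local Gibbs sampling beyond local uniformity. arXiv:2502.10795, 2025.

[Lovász, 2012] László Lovász. *Large Networks and Graph Limits*. American Mathematical Society, 2012.

[Noorbakhsh and Gomez-Rodriguez, 2022] Kimia Noorbakhsh and Manuel Gomez-Rodriguez. Counterfactual temporal point processes. In *NeurIPS*, 2022.
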